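\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks[1]
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Service Chain Composition on a Fixed NFV Infrastructure: $O(N\log N)$ Mixing for Bounded Traffic Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In network function virtualization (NFV) systems, users can compose their service chains in a distributed way by playing a weighted potential game. Bian, Huang, Shao, Gao and Yang proposed two Markov chain schemes for this game, MA-SCCA and MH-SCCA. Their mixing time bound grows like $\exp(\Theta(N^2))$ in the number $N$ of users, as do the general bounds for potential games. In this paper, we show that both schemes, unmodified, mix in $O(N\log(N/\varepsilon))$ iterations for every fixed inverse temperature $\beta$, provided that the number $V$ of virtual machines, the latencies and the traffic rates are bounded. Users may have different chains, routers and real-valued rates. The hidden constant is $\Gamma^{O(V)}e^{O(\kappa FV)}$, where $F$ is the number of function types, $\kappa$ is $\beta$ times the square of the largest expected rate, and $\Gamma$ is polynomial in the fixed parameters. We also construct instances which show that the order $N\log N$ is optimal and that, for large $\kappa$, the exponent $\kappa FV$ is optimal up to an absolute factor.
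\end{abstract}

\begin{IEEEkeywords}
NFV, service chain composition, weighted potential game, logit dynamics, mixing time, log-Sobolev inequality.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{n} NFV system runs several instances of each virtual network function (VNF), one per virtual machine (VM). Every user must pick one instance for each function in its chain. The choice determines the latency of that user and the congestion seen by the others. Bian \textit{et al.} \cite{bian} showed that, with independent user and VM failures, this interaction is a weighted potential game with a potential $\Phi$. They designed two distributed schemes whose stationary distribution is proportional to $e^{-\beta\Phi}$. MA-SCCA is the logit dynamics of $\Phi$, and MH-SCCA is its Metropolis--Hastings variant.

How long the schemes must run is much less well understood. The bound in \cite[Theorem 4]{bian} contains the factor $M^{2F(N+1)}e^{4\beta D}$, where $M$ is the number of servers and $D=\max\Phi-\min\Phi$. For example, if $N$ identical users share two firewalls, then $D$ is of order $N^2$. We remove the exponential dependence on $N$ altogether. Table \ref{tab:cmp} compares the bounds, and our results are as follows.

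\begin{table}[!h]
\centering
\caption{Mixing time bounds for fixed $V$ and $\beta$, with bounded latencies and rates}
\label{tab:cmp}
\begin{tabular}{|l|c|c|c|}
\hline
 & Schemes & Leading exponential in $\beta$ & Worst-case growth in $N$\\ \hline
Bian \textit{et al.} \cite{bian} & MA, MH & $e^{4\beta D}$ & $\exp(\Theta(N^2))$\\ \hline
Auletta \textit{et al.} \cite{auletta} & MA & $e^{\beta D}$ & $\exp(\Theta(N^2))$\\ \hline
Maddux \textit{et al.} \cite{maddux} & MA & $e^{4\beta D}$ & $\exp(\Theta(N^2))$\\ \hline
This paper & MA, MH & $e^{O(\kappa FV)}$ & $\Theta(N\log N)$\\ \hline
\end{tabular}
\end{table}

\textbf{Optimal Mixing Time:}
We work in the model of \cite{bian}, where a chain consists of distinct VNF types and may use any instance of each. Let rates be at most $\lambda$ and latencies at most $L$. Let $\gamma$ be the survival probability of a user and $\alpha$ the weight of latency. Put
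\begin{equation}\label{eq:par}
\kappa\triangleq\beta\gamma^2\lambda^2,\qquad \Gamma\triangleq 2+V+\kappa+\beta\alpha^2L^2 .
\end{equation}
Our main result, Theorem \ref{thm:mix}, states that for both schemes and every $\beta>0$,
\[
\tmix(\varepsilon)\le \Gamma^{CV}e^{C\kappa FV}\,N\log(2N/\varepsilon),
\]
where $C$ is an absolute constant. It needs no symmetry among users and no lower bound on their rates.

\textbf{Entropy Analysis:}
The smallest stationary probability can be $e^{-\Theta(N^2)}$, so the usual spectral argument gives only $O(N^3)$ even from a gap of order $1/N$. We reach $N\log N$ by showing that relative entropy contracts at a rate of order $1/N$ until it is $O(\log N)$. The key step is a log-Sobolev inequality for balanced signings of vectors, with a constant that does not depend on the number of vectors.

\textbf{Lower Bounds:}
Two VMs already require $\Omega(N\log N)$ iterations. For $\kappa\ge60\log M$ and infinitely many $M$ and $F$, we also give instances that require $e^{\Omega(\kappa FV)}N\log\frac1{2\varepsilon}$ iterations. On these instances the upper and lower bounds agree for $\varepsilon\le1/N$, up to the constant in the exponent.

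Section \ref{sec:rel} reviews earlier work, and Section \ref{sec:model} recalls the game and the schemes. Section \ref{sec:perf} states the theorems, and Section \ref{sec:con} concludes. All proofs are in the appendices.

\section{Related Works}\label{sec:rel}

\subsection{Game Theory Based Approaches}
D'Oro \textit{et al.} \cite{doro} treated service chain composition as a congestion game. Bian \textit{et al.} \cite{bian} added failures and applied the Markov approximation framework of \cite{chen}. For general potential games, Auletta \textit{et al.} \cite{auletta} bounded the mixing time of logit dynamics by $e^{\beta D}$ times a polynomial, with refinements for very small and very large $\beta$. Maddux \textit{et al.} \cite{maddux} gave finite-time guarantees that are also exponential in $\beta D$. Shah and Shin \cite{shah} and Borowski and Marden \cite{borowski} showed that modified learning rules approach the optimal potential in near-linear time, when the potential is Lipschitz and the players form a bounded number of interchangeable groups. Kleer \cite{kleer} proved rapid mixing at all temperatures for unweighted extension-parallel congestion games, when two players may also exchange strategies.

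Our setting differs in that the players are weighted, need not be interchangeable, and move one at a time.

\subsection{Spin System Based Approaches}
The congestion term of $\Phi$ is a negative semidefinite interaction of rank at most $V$, with entries of constant size. Its norm grows with $N$, so the spectral width condition of \cite{ekz} fails. Anari \textit{et al.} \cite{akv} handled Ising models with one large negative eigenvalue in the all-ones direction. Mikulincer and Sohn \cite{ms} obtained $O(n\log n)$ mixing on $n$ spins for one such eigenvalue in a general direction, when the corresponding entries are polynomially small in $n$. Guo \textit{et al.} \cite{gsz} gave a further spectral criterion for the gap in their work on vector balancing. For a fixed number of hard linear constraints, Morris and Sinclair \cite{morris} proved polynomial mixing of the knapsack walk. To our knowledge, none of these results gives near-linear mixing for the present game.

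\subsection{Perturbation Based Approaches}
Sampling by optimizing a randomly perturbed objective is known as perturb-and-MAP \cite{py} or randomize-then-optimize \cite{rto}. Orabona \textit{et al.} \cite{orabona} used functional inequalities for the noise to show that the optimal value concentrates. Determinantal weights on the bases of a random linear program appear in \cite{gbv}. We combine these ideas to transfer a log-Sobolev inequality from the noise to a single-site chain.

We also borrow duplicated variables from the theory of correlation inequalities \cite{lebowitz}, the Lyapunov argument of \cite{bbcg}, and the stability of approximate convexity \cite{hu}. Pairing a defective entropy inequality with a Poincar\'e inequality is a familiar strategy; see \cite{wang} for mean-field diffusions. Our exponential lower bound is modeled on expander codes \cite{ss}.

\section{Problem Formulation}\label{sec:model}

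\subsection{System Model}
\textbf{Deployment:}
There are $F$ VNF types and $M$ servers. Type $f$ has a nonempty set $\mathcal V_f$ of instances. The set of all VMs is $\mathcal V$, and $V\triangleq|\mathcal V|$. The latency between any two nodes (VMs or routers) lies in $[0,L]$. The number of routers is arbitrary.

\textbf{Users:}
User $i\in\{1,\dots,N\}$ has a rate $\lambda_i\in(0,\lambda]$, an ingress router, an egress router, and an ordered chain $\mathcal F_i$ of distinct types. Its strategy set is $\mathcal W_i=\prod_{f\in\mathcal F_i}\mathcal V_f$, so $|\mathcal W_i|\le2^V$. We write $c_i^{(\mathrm L)}(w_i)$ for the total latency from ingress to egress under strategy $w_i$, and $\mathcal W=\prod_i\mathcal W_i$.

\textbf{Potential:}
By \cite[Theorem 1]{bian}, the expected costs under failures have the weighted potential
\begin{equation}\label{eq:phi}
\Phi(w)=2\alpha\gamma\sum_i\lambda_ic_i^{(\mathrm L)}(w_i)+\sum_{v\in\mathcal V}\Big(\sum_{i:\,v\in w_i}\gamma\lambda_i\Big)^2 ,
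\end{equation}
with $\alpha>0$ and $\gamma\in(0,1]$. VM failures affect the weights of the players but not $\Phi$.

\subsection{The Two Schemes}
Let $\pi(w)\propto e^{-\beta\Phi(w)}$. For any distribution $\rho$ on a product space, let $\rho_i=\rho_i(\cdot\mid w_{-i})$ be the conditional law of coordinate $i$. In each iteration, one user $i$ is chosen uniformly at random.
\begin{itemize}
\item Under \textbf{MA-SCCA}, it draws a new strategy from $\pi_i$.
\item Under \textbf{MH-SCCA}, it proposes a uniform $w_i'\in\mathcal W_i$ and accepts with probability $\min\{1,\pi_i(w_i')/\pi_i(w_i)\}$.
\end{itemize}
Both chains are reversible with respect to $\pi$. The mixing time $\tmix(\varepsilon)$ is the first iteration at which the total variation distance to $\pi$ is at most $\varepsilon$ from every initial state.

\section{Performance Analysis}\label{sec:perf}
Throughout, $C$ denotes an absolute constant whose value may change from line to line. We write $\KL$ for relative entropy and $\Ent(g)=\E[g\log(g/\E g)]$. We also define
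\[
\mathcal E_\pi(g)\triangleq\sum_i\E_\pi\Var_{\pi_i}(g),\qquad
\mathcal I_\pi(\rho)\triangleq\sum_i\E_\rho\,\KL(\rho_i\|\pi_i),\qquad
\Psi(s,a)\triangleq s\log\frac sa-s+a\ge0 .
\]
Since $\Var(\sqrt g)\le\Ent(g)$, we have $\mathcal E_\pi(\sqrt{\rho/\pi})\le\mathcal I_\pi(\rho)$.

\subsection{Problem Transformation}
Take two independent samples from $\pi$. For every user, reveal its two strategies but not which sample holds which. The latency terms cancel, and what remains is a random signing of $N$ vectors in $\mathbb R^V$ that favors small sums. The following theorem controls such signings.

\begin{theorem}\label{thm:cube}
\textit{Let $u_1,\dots,u_n\in\mathbb R^d$ have norm at most $R$. Put $Ux=\sum_ix_iu_i$, and let $\mu(\sigma)\propto e^{-\|U\sigma\|^2/2}$ on $\{\pm1\}^n$. For $r\ge dR^2$, let $T=\{\sigma:\max_i|\ip{u_i}{U\sigma}|\le r\}$. Then every $g\ge0$, with $\bar g=\E_\mu[g\mid T]$, satisfies
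\[
\sum_{\sigma\in T}\mu(\sigma)\Psi(g(\sigma),\bar g)\le(2+d+r)^{Cd}e^{CdR^2}\,\mathcal E_\mu(\sqrt g).
\]}
\end{theorem}

The proof is in Appendix-A. Returning from signings to strategies gives the next theorem.

\begin{theorem}\label{thm:fi}
\textit{Let $K=\Gamma^{CV}e^{C\kappa FV}$. For every function $g$ and every distribution $\rho$ on $\mathcal W$,
\begin{align}
\Var_\pi(g)&\le K\,\mathcal E_\pi(g),\label{eq:var}\\
\KL(\rho\|\pi)&\le K\big(\mathcal I_\pi(\rho)+\log2N\big).\label{eq:ent}
\end{align}}
\end{theorem}

Appendix-B contains the proof. Inequality (\ref{eq:ent}) is the source of the near-linear rate, while (\ref{eq:var}) is used to finish from a warm start.

\subsection{Mixing Time}
\begin{theorem}\label{thm:mix}
\textit{For every instance of the model in Section \ref{sec:model}, every $\beta>0$ and every $\varepsilon\in(0,1)$, both MA-SCCA and MH-SCCA satisfy
\[
\tmix(\varepsilon)\le\Gamma^{CV}e^{C\kappa FV}\,N\log\frac{2N}{\varepsilon},
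\]
where $\kappa$ and $\Gamma$ are given by (\ref{eq:par}).}
\end{theorem}

We prove this in Appendix-C. The optimality gap $\frac1\beta FN\log M$ of \cite[Theorem 2]{bian} is $\frac1\beta F\log M$ per user. A target gap per user therefore fixes $\beta$ independently of $N$, and mixing then takes $O(\log N)$ updates per user. The constant is large, but the next theorem shows that its exponential factor cannot be avoided.

\begin{theorem}\label{thm:low}
\textit{The following hold for both schemes.
\begin{enumerate}
\item Let there be one type with two instances, equal rates and equal latencies. Then $\tmix(1/4)\ge\frac15N\log N$ for all $\beta>0$ and all sufficiently large $N$.
\item Let $M$ be even, let $F=4n-3$ with $n\ge8$ a power of two, and let $V=MF$. Suppose that $\kappa\ge60\log M$ and $N\ge V$. Then there is an instance with all rates equal to $\lambda$ and with $\beta\alpha^2L^2\le\kappa(FV)^2$ such that, for all $\varepsilon\in(0,1/2)$,
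\[
\tmix(\varepsilon)\ge e^{\kappa FV/192}\,N\log\frac1{2\varepsilon}.
\]
\end{enumerate}}
\end{theorem}

The constructions are in Appendix-D. In part 2 we have $\log\Gamma=O(\kappa F)$. Hence these instances satisfy $\tmix(\varepsilon)=e^{\Theta(\kappa FV)}N\log(N/\varepsilon)$ for all $\varepsilon\le1/N$.

\section{Conclusion}\label{sec:con}
We showed that, on a fixed infrastructure with bounded rates and fixed $\beta$, the worst-case mixing time of MA-SCCA and MH-SCCA is $\Theta(N\log N)$. At low temperature, the worst-case exponential cost is governed by $\kappa FV$ rather than by the range of the potential. The proof uses the fact that every instance of a requested type is available, and its constant depends on the largest latency through $\Gamma$. Whether these two restrictions can be removed remains open.

\section*{Appendices}
\setcounter{subsection}{0}

\subsection{Proof of Theorem \ref{thm:cube}}
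Here $K_0$ denotes a quantity of the form $(2+d+r)^{Cd}e^{CdR^2}$, which may change from line to line. Put $H(x)=\|Ux\|^2/2$, $|y|_*=\max_i|\ip{u_i}{y}|$ and $\psi=\sqrt g$. For an edge $e=\{\sigma,\sigma'\}$ of the cube $[-1,1]^n$, let
\[
\delta_e=e^{-\max\{H(\sigma),H(\sigma')\}}(\psi(\sigma)-\psi(\sigma'))^2 .
\]
Then $\sum_e\delta_e\le2\mathcal E_\mu(\psi)\sum_\sigma e^{-H(\sigma)}$. Moreover, $a=\bar g$ minimizes $\sum_Te^{-H}\Psi(g,a)$. So it suffices to find some $a$ with
\begin{equation}\label{eq:goal}
\sum_{\sigma\in T}e^{-H(\sigma)}\Psi(g(\sigma),a)\le K_0\sum_e\delta_e .
\end{equation}

For $B\subseteq\{1,\dots,n\}$, let $U_B$ be the matrix with columns $u_i$, $i\in B$. Put $G_B=\det(U_B^{\top}U_B)$, with $G_\emptyset=1$, and $G=\sum_BG_B$. Number the coordinates so that $\sum_{B\ni l}G_B$ is nonincreasing in $l$. Since $G_B=0$ for $|B|>d$, this sum is at most $dG/l$. Separating $k=l$ from $k<l$, we get for every $l$
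\begin{equation}\label{eq:count}
\sum_{B\ni l}\ \sum_{k\in B,\,k\le l}G_{B\setminus k}\le G+(l-1)\frac{dG}l\le(d+1)G .
\end{equation}

\textbf{Step 1: Paths in a face.}
We claim that two vertices $\sigma,\sigma'$ of an $m$-dimensional face are joined by an edge path in that face on which $H\le\max\{H(\sigma),H(\sigma')\}+4mR^2$.

By first descending, we may assume that $\sigma$ is a local minimum among the vertices of the face. For a free coordinate $i$, put $v_i=-2\sigma_iu_i$. Local minimality gives $\ip{U\sigma}{v_i}\ge-2R^2$. Flipping a set $J$ of free coordinates gives the energy
\[
H(\sigma)+\sum_{i\in J}\ip{U\sigma}{v_i}+\frac12\Big\|\sum_{i\in J}v_i\Big\|^2 .
\]
A nonempty $J$ contains an $i$ with $\ip{v_i}{\sum_{j\in J}v_j}\ge0$. Deleting this $i$ from $J$ raises the energy by at most $4R^2$. Repeated deletion leads from $\sigma'$ to $\sigma$ and proves the claim.

\textbf{Step 2: Extending $\psi$ by rounding.}
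For $t\in[-1,1]$, let $p_0(t,h)=\big(1-(1-t)(\frac12+h)\big)_+$ if $h\ge0$, and $p_0(t,h)=1-p_0(-t,-h)$ if $h\le0$. Put $p=\min\{1,(3p_0-1)_+\}$. If we round $t$ to $+1$ with probability $p(t,h)$ and to $-1$ otherwise, then:
\begin{itemize}
\item[(a)] if $t$ is within $1/(3+3|h|)$ of a sign $s$, it is rounded to $s$;
\item[(b)] $p$ is $(3+3|h|)$-Lipschitz in $t$ and $6$-Lipschitz in $h$;
\item[(c)] a sign $s$ has positive probability only if $h(s-t)\le1$.
\end{itemize}
Given $x\in[-1,1]^n$, round its coordinates in increasing order of index. At coordinate $j$, use
\[
p_j=p(x_j,h_j),\qquad h_j=\Big\langle u_j,\ Ux+\sum_{i<j}(\sigma_i-x_i)u_i\Big\rangle .
\]
Then $\tilde\psi(x)=\E\psi(\sigma)$ is a Lipschitz extension of $\psi$.

Let $x$ be in the relative interior of a face $\mathcal Q$ whose set $B$ of free coordinates has $|B|\le d+1$. By (c), every possible outcome has $H(\sigma)\le H(x)+(d+1)(1+2R^2)$. Let $x$ move inside $\mathcal Q$ with constant velocity $\dot x$, and put
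\[
\tau_k=|\dot x_k|+|\ip{u_k}{U\dot x}|,\qquad k\in B .
\]
At almost every time, $\frac{d}{dt}\tilde\psi=\sum_{j\in B}\E[\dot p_j\Delta_j]$. Here $\Delta_j$ is the difference between the means of $\psi$ when, given $\sigma_{<j}$, the rounding continues from $\sigma_j=1$ and from $\sigma_j=-1$. By (b),
\[
|\dot p_j|\le K_0(1+|Ux|_*)\sum_{k\in B,\,k\le j}\tau_k .
\]
Also $\dot p_j=0$ unless $0<p_j<1$. In that case $\Delta_j$ is an average of differences of $\psi$ between possible outcomes that agree before $j$. Join two such outcomes by Step 1, in the subface with free set $\{l\in B:l\ge j\}$. The path may be taken simple, so it has at most $2^{d+1}$ edges. Let $\delta(\mathcal Q,l)$ be the sum of $\delta_e$ over the edges of $\mathcal Q$ in direction $l$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:der}
e^{-H(x)}\Big|\frac{d\tilde\psi}{dt}\Big|^2\le K_0(1+|Ux|_*)^2\sum_{k,l\in B,\ k\le l}\tau_k^2\,\delta(\mathcal Q,l).
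\end{equation}

\textbf{Step 3: A random convex program.}
Let $\xi_1,\dots,\xi_n$ be independent with density $q(t)=1/(2\cosh^2t)$, so that $\Pr(\xi_i>t)=e^{-t}/(2\cosh t)$. Independently, let $z$ be a standard Gaussian vector in $\mathbb R^d$ conditioned on the convex set $\mathcal C=\{|z|_*\le r+2d+2\}$. Define
\begin{equation}\label{eq:prog}
x=\operatorname*{arg\,min}_{x\in[-1,1]^n}\ \tfrac12\|Ux+z\|^2-\ip{\xi}{x},\qquad\theta=Ux+z,\qquad\theta_i\triangleq\ip{u_i}{\theta}.
\end{equation}
A point is optimal exactly when $x_i=\operatorname{sign}(\xi_i-\theta_i)$ for all $i$ with $\xi_i\ne\theta_i$. Strict convexity makes $\theta$ unique. For almost every $\xi$, the vectors $u_i$ with $\xi_i=\ip{u_i}{\theta}$ are linearly independent, whatever $\theta$ is. Hence $x$ is unique, and it is continuous and piecewise affine in $z$. The same holds if one coordinate $x_j$ is pinned at a value $t$, and the solution is then continuous and piecewise affine in $t$.

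Consider a face with free set $B$. The map $(\theta,x_B)\mapsto(z,\xi_B)=(\theta-Ux,U_B^\top\theta)$ has Jacobian $G_B$. Each $i\notin B$ satisfies its optimality condition with probability $e^{-x_i\theta_i}/(2\cosh\theta_i)$. Furthermore,
\[
e^{-\|\theta-Ux\|^2/2}=e^{-\|\theta\|^2/2}\,e^{-H(x)}\prod_ie^{x_i\theta_i}.
\]
Let $\Lambda(\theta)=\|\theta\|^2/2+\sum_i\log\cosh\theta_i$, and let $\mathsf m$ be the probability measure with density proportional to $e^{-\Lambda}$. Multiplying the factors, we find that the law of $(\theta,x)$ on the relative interior of the face is
\begin{equation}\label{eq:law}
c_0\,G_B\,e^{-H(x)}\,\one_{\mathcal C}(\theta-Ux)\prod_{i\in B}\frac{e^{x_i\theta_i}}{\cosh\theta_i}\ \mathsf m(d\theta)\,dx_B ,
\end{equation}
where $c_0$ does not depend on the face.

Now pin $x_j=t$, and multiply the law of the pinned solution by $q(\theta_j)\,dt$. On a face with free set $B\ni j$, the same computation gives (\ref{eq:law}) with the same $c_0$ and with $G_{B\setminus j}$ in place of $G_B$.

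Since $\Lambda$ is convex and $\Lambda(0)=0$, we have $\Lambda((1-s)\theta)\le(1-s)\Lambda(\theta)$ for $0\le s<1$. This gives the first bound below, and the second follows by letting $s\to0$. The third follows from $\log\cosh t\ge|t|-1$:
\begin{equation}\label{eq:m}
\int e^{s\Lambda}d\mathsf m\le(1-s)^{-d},\qquad\int\Lambda\,d\mathsf m\le d,\qquad\sum_{i\in B}|\theta_i|\le\Lambda(\theta)+|B| .
\end{equation}

\textbf{Step 4: Lower bound on the entropy of $\tilde\psi(x)^2$.}
Fix $\sigma\in T$. Call $x$ \textit{near} $\sigma$ if it differs from $\sigma$ in at most $d$ coordinates, each by at most $1/(3r+6)$. Such an $x$ has $|Ux|_*\le r+1$ and $H(x)\le H(\sigma)+d$. By (a) and induction on the coordinate, it is rounded to $\sigma$, so $\tilde\psi(x)=\psi(\sigma)$.

The set $\{\Lambda\le2d\}$ has $\mathsf m$-measure at least $1/2$. On it, for $x$ near $\sigma$, the indicator in (\ref{eq:law}) equals one and the product is at least $e^{-6d}$. Summing over the faces that contain $\sigma$, we see that $x$ is near $\sigma$ with probability at least $c_0Ge^{-H(\sigma)}/K_0$. These events are disjoint. So with $a=\E\tilde\psi(x)^2$,
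\begin{equation}\label{eq:lower}
\Ent(\tilde\psi(x)^2)=\E\,\Psi(\tilde\psi(x)^2,a)\ge\frac{c_0G}{K_0}\sum_{\sigma\in T}e^{-H(\sigma)}\Psi(g(\sigma),a).
\end{equation}

\textbf{Step 5: Upper bound on the entropy.}
We use three standard facts \cite{bgl}. Entropy is subadditive over independent variables. A standard Gaussian conditioned on a convex set satisfies $\Ent(\chi^2)\le2\E\|\nabla\chi\|^2$. Rothaus' lemma states that $\Ent(\chi^2)\le\Ent(\chi_0^2)+2\E\chi_0^2$, where $\chi_0=\chi-\E\chi$. By the first fact, it is enough to bound the expected entropy in $z$ and in each $\xi_j$.

\textit{The variable $z$.}
Move $z$ at unit speed along one of the $d$ axes. While $x$ has free set $B$, we have $U_B^\top(U\dot x+\dot z)=0$. So $-U\dot x$ is the projection of $\dot z$ onto the span of $U_B$. The distance from $u_k$ to the span of $U_{B\setminus k}$ is $(G_B/G_{B\setminus k})^{1/2}\le R$. Hence $\dot x_k^2\le G_{B\setminus k}/G_B$ and $|\ip{u_k}{U\dot x}|\le R$, which give
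\begin{equation}\label{eq:sp1}
G_B\,\tau_k^2\le(1+R^2)^2\,G_{B\setminus k},\qquad k\in B .
\end{equation}

\textit{The variable $\xi_j$.}
Fix the other variables. Let $\chi(t)$ be the value of $\tilde\psi$ at the solution pinned at $x_j=t$, and let $\theta(t)$ be the corresponding vector. Then $\tilde\psi(x)=\chi(x_j)$. The pinned optimal value is convex in $t$ with derivative $\theta_j(t)-\xi_j$. Therefore
\[
P(t)\triangleq\Pr(x_j>t)=\Pr(\xi_j>\theta_j(t)),\qquad P(t)(1-P(t))=\frac1{4\cosh^2\theta_j(t)} .
\]
Jensen's inequality gives $\Ent(\chi_0^2)\le3(\|\chi_0\|_3^2-\|\chi_0\|_2^2)$. Also $\chi_0=\int_{-1}^1(\one_{x_j>t}-P(t))\chi'(t)\,dt$. By Rothaus' lemma and the Minkowski and Cauchy--Schwarz inequalities,
\[
\Ent_{\xi_j}(\chi^2)\le3\|\chi_0\|_3^2\le6\int_{-1}^1\big(P(1-P)\big)^{2/3}\chi'^2\,dt\le6\int_{-1}^1e^{2\Lambda(\theta(t))/3}\chi'(t)^2\,q(\theta_j(t))\,dt .
\]
Consider a piece of the pinned path inside a face with free set $B\ni j$. There $\dot x_j=1$ and $\ip{u_k}{U\dot x}=0$ for $k\in B\setminus j$. So $-\sum_{k\ne j}\dot x_ku_k$ is the projection of $u_j$ onto the span of $U_{B\setminus j}$, and $\tau_j\le1+R^2$. For $k\in B\setminus j$, project the parallelepiped spanned by $U_{B\setminus k}$ onto this span. The image has volume $|\dot x_k|G_{B\setminus j}^{1/2}$, and projection does not increase volume. Hence
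\begin{equation}\label{eq:sp2}
G_{B\setminus j}\,\tau_k^2\le(1+R^2)^2\,G_{B\setminus k},\qquad k\in B .
\end{equation}

\textit{Summation.}
We integrate (\ref{eq:der}) against (\ref{eq:law}) and against its pinned version. A face $\mathcal Q$ with free set $B$ contributes only if $|B|\le d+1$. It then contributes once for each axis and once for each $j\in B$. Its volume and the product in (\ref{eq:law}) are each at most $2^{d+1}$. Where the indicator is nonzero, $|Ux|_*\le r+2d+3+\Lambda$. So (\ref{eq:m}) with $s=3/4$ yields
\[
\int(1+|Ux|_*)^2\,\one_{\mathcal C}(\theta-Ux)\,e^{2\Lambda/3}\,d\mathsf m\le K_0\quad\text{for all }x .
\]
Together with (\ref{eq:sp1}) and (\ref{eq:sp2}), this gives
\[
\Ent(\tilde\psi(x)^2)\le c_0K_0\sum_{\mathcal Q}\ \sum_{k,l\in B,\ k\le l}G_{B\setminus k}\,\delta(\mathcal Q,l).
\]
An edge in direction $l$ lies in exactly one face with free set $B$ for each $B\ni l$. By (\ref{eq:count}), the right side is at most $c_0GK_0\sum_e\delta_e$. Comparing with (\ref{eq:lower}) proves (\ref{eq:goal}). \hfill\IEEEQED

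\subsection{Proof of Theorem \ref{thm:fi}}
Here $A$ denotes a quantity of the form $\Gamma^C$, and $K$ one of the form $\Gamma^{CV}e^{C\kappa FV}$. Both may change from line to line. Note that $F\le V$. Put
\[
b_i=\sqrt\beta\,\gamma\lambda_i,\qquad b=\max\{1,\sqrt\kappa\},\qquad s_f=\sum_{i:\,f\in\mathcal F_i}b_i^2 .
\]
We ignore types that no user requests, so $s_f>0$. For $y\in\mathbb R^{\mathcal V}$, let $y_f$ be its block on $\mathcal V_f$. Let $\mathcal H$ be the subspace in which every block sums to zero. Define
\[
\ell_i(w_i)=2\alpha\sqrt\beta\,b_i\,c_i^{(\mathrm L)}(w_i),\qquad a_i(w_i)=b_i\Big(\one_{w_i}-\sum_{f\in\mathcal F_i}\frac{\one_{\mathcal V_f}}{|\mathcal V_f|}\Big)\in\mathcal H .
\]
The total load of each type is constant. So by (\ref{eq:phi}), $\beta\Phi$ equals $\sum_i\ell_i+\|\sum_ia_i\|^2$ up to an additive constant.

\textbf{Step 1: Centering.}
Let $x\in\mathbb R^{\mathcal V_f}$ have zero sum. Let $q$ be a distribution on $\mathcal V_f$ with $\max\log q-\min\log q\le b_i\eta$. We claim that
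\begin{equation}\label{eq:elem}
\log\E_{v\sim q}\,e^{-2b_ix_v}\ge b_i^2\Big(\frac{\|x\|}{V^2b^2}-2-\eta^2\Big).
\end{equation}
Let $\mathsf u$ be uniform on $\mathcal V_f$. Hoeffding's lemma, applied to $\pm\log q$, gives $\sum_v\mathsf u_v^2/q_v=\E_{\mathsf u}[q]\,\E_{\mathsf u}[1/q]\le e^{b_i^2\eta^2/4}$. By Cauchy--Schwarz, the left side of (\ref{eq:elem}) is therefore at least $2\log\E_{\mathsf u}e^{-b_ix}-b_i^2\eta^2/4$. With $t=-\min_vx_v\ge\|x\|/V$,
\[
\E_{\mathsf u}e^{-b_ix}\ge1+\frac{e^{b_it}-1-b_it}V\ge(\cosh b_it)^{1/V}.
\]
Since $s^{-2}\log\cosh s$ is decreasing for $s>0$, we have $\log\cosh b_it\ge(b_i/b)^2(t-1)$. This proves (\ref{eq:elem}).

Let $\theta\in\mathcal H$ minimize $\|\theta\|^2+\sum_i\log\sum_{w_i}e^{-\ell_i(w_i)-2\ip{\theta}{a_i(w_i)}}$. Define
\[
\nu=\bigotimes_i\nu_i,\qquad\nu_i\propto e^{-\ell_i-2\ip{\theta}{a_i}},\qquad y(w)=\sum_ia_i(w_i)-\theta .
\]
Then $\E_\nu y=0$ by first-order optimality, and $\pi\propto\nu e^{-\|y\|^2}$.

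Changing one VM in $w_i$ changes $\ell_i$ by at most $4\alpha\sqrt\beta Lb_i$. Compare $\theta$ with the vector obtained by setting its block $\theta_f$ to zero. Apply (\ref{eq:elem}) to each user of type $f$, conditionally on that user's other VMs. This gives $\|\theta_f\|^2+s_f(\|\theta_f\|/A-A)\le0$, and hence
\begin{equation}\label{eq:theta}
\|\theta_f\|\le A,\qquad\|\theta_f\|^2\le As_f,\qquad\min\nu_i\ge e^{-A}.
\end{equation}

\textbf{Step 2: Removing one type.}
For a set $S$ of types, let $y_S=(y_f)_{f\in S}$ and $\pi^S=\nu e^{-\|y_S\|^2}/Z_S$. Write $\mathcal I_S=\mathcal I_{\pi^S}$. Fix $f\in S$, put $\phi=\|y_f\|^2$, and define
\begin{equation}\label{eq:xi}
\Xi(w)\triangleq\sum_i\log\frac{\pi_i^{S\setminus f}(w_i\mid w_{-i})}{\pi_i^S(w_i\mid w_{-i})}=\sum_i\log\E_{\pi_i^{S\setminus f}}\,e^{\phi(w)-\phi}=-\sum_i\log\E_{\pi_i^S}\,e^{\phi-\phi(w)} .
\end{equation}
Only users of type $f$ contribute. Suppose user $i$ changes its VM of type $f$ from $v_i$ to $v$. Then $\phi$ decreases by at least $2b_iy_{v_i}-2b_iy_v-2b_i^2$, where $y=y(w)$. Under $\pi_i^{S\setminus f}$, given the user's other VMs, the law of $v$ meets the hypothesis of (\ref{eq:elem}) with $\eta=A$, by (\ref{eq:theta}). Also
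\[
2\sum_{i:\,f\in\mathcal F_i}b_iy_{v_i}=2\ip{y_f}{y_f+\theta_f}\ge\|y_f\|^2-As_f .
\]
So there is a fixed $A_0=\Gamma^C$ such that
\begin{equation}\label{eq:drift}
\Xi\ge\|y_f\|^2+s_f\Big(\frac{\|y_f\|}{A_0}-A_0\Big).
\end{equation}
By definition, $\mathcal I_S(\rho)=\mathcal I_{S\setminus f}(\rho)+\E_\rho\Xi$. Thus, for every $\rho$,
\begin{equation}\label{eq:three}
\mathcal I_{S\setminus f}(\rho)+\E_\rho\|y_f\|^2+\frac{s_f}{A_0}\E_\rho\|y_f\|\le\mathcal I_S(\rho)+A_0s_f .
\end{equation}
Put $r_0=16FA_0(A_0+1)$ and $\mathcal T_S=\{w:\|y_f\|\le r_0\text{ for all }f\in S\}$. Taking $\rho=\pi^S$ in (\ref{eq:three}) and using Markov's inequality gives $\pi^S(\mathcal T_S)\ge15/16$.

\textbf{Step 3: Two copies, and the proof of (\ref{eq:var}).}
For two profiles $X,Y$, let $\mathcal P_i=\{X_i,Y_i\}$ and $\mathcal P=(\mathcal P_i)_i$. List $\mathcal P_i$ as $(w_i^+,w_i^-)$ according to a fixed order on $\mathcal W_i$. Define $\sigma_i\in\{\pm1\}$ by $X_i=w_i^{\sigma_i}$, using an independent fair sign if $X_i=Y_i$. Put $u_i=(a_i(w_i^+)-a_i(w_i^-))_S$. Then $\|u_i\|^2\le R^2\triangleq2\kappa F$ and $y_S(X)-y_S(Y)=U\sigma$, while $y_S(X)+y_S(Y)$ is determined by $\mathcal P$.

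Given $\mathcal P$, the vector $\sigma$ is uniform under $\nu\otimes\nu$. By the parallelogram law, under $\Pi=\pi^S\otimes\pi^S$ it has the law $\mu$ of Theorem \ref{thm:cube}. We apply that theorem with $n=N$, $d=V$ and $r=4Fbr_0+VR^2$. Then $X,Y\in\mathcal T_S$ implies $\sigma\in T$. A function $g(X)$ is a function of $\sigma$ once $\mathcal P$ is given. Since $(\mathcal P,\sigma_{-i})$ determines $X_{-i}$,
\begin{equation}\label{eq:avg}
\E_\Pi\,\mathcal E_\mu(g)\le\mathcal E_{\pi^S}(g).
\end{equation}

For the rest of this step, let $S$ contain all types and write $\mathcal T=\mathcal T_S$. Apply Theorem \ref{thm:cube} to $(1+tg)^2$ and let $t\to0$. This gives $\sum_T\mu\,(g-\E_\mu[g\mid T])^2\le K\mathcal E_\mu(g)$. The map $\sigma\mapsto-\sigma$ preserves $\mu$ and $T$, and it exchanges $X$ and $Y$. By (\ref{eq:avg}), we get $\E_\Pi[(g(X)-g(Y))^2\one_{X,Y\in\mathcal T}]\le K\mathcal E_\pi(g)$. After shifting $g$ so that $\E_\pi[g\mid\mathcal T]=0$, this reads
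\begin{equation}\label{eq:local}
\E_\pi[g^2\one_{\mathcal T}]\le K\mathcal E_\pi(g).
\end{equation}

Let $\mathcal Lh=\sum_i(\E_{\pi_i}h-h)$ and $W=1+\sum_f\|y_f\|^2/s_f$. By (\ref{eq:xi}) and Jensen's inequality, $-\mathcal L\phi\ge\Xi$. So (\ref{eq:drift}) gives
\[
-\mathcal LW\ge W-1+\sum_f\|y_f\|/A_0-FA_0 .
\]
Thus $-\mathcal LW/W\ge1$ outside $\mathcal T$, and $-\mathcal LW/W\ge-FA_0$ everywhere. Reversibility and the elementary bound $(g^2/W-g'^2/W')(W-W')\le(g-g')^2$ give $\E_\pi[-g^2\mathcal LW/W]\le\mathcal E_\pi(g)$. Hence
\[
\E_\pi[g^2\one_{\mathcal T^c}]\le\mathcal E_\pi(g)+FA_0\,\E_\pi[g^2\one_{\mathcal T}].
\]
Together with (\ref{eq:local}), this proves (\ref{eq:var}).

\textbf{Step 4: Normalizing constants.}
The Hobby--Rice theorem \cite{hr} states that for any $V$ integrable functions on an interval, some $\pm1$-valued step function with at most $V$ sign changes is orthogonal to all of them. Apply it to the coordinates of $t\mapsto\sigma_{\lceil t\rceil}u_{\lceil t\rceil}$ on $(0,N]$, and move each sign change to a nearest integer. We obtain a sign vector $\tau$ with $\|\sum_i\tau_i\sigma_iu_i\|\le VR$. Up to a global sign, there are at most $N^V$ candidates for $\tau$. By a union bound, a uniform $\sigma$ has $\|U\sigma\|\le VR$ with probability at least $N^{-V}$. Such a $\sigma$ lies in $T$, so
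\begin{equation}\label{eq:ball}
2^{-N}\sum_{\sigma\in T}e^{-\|U\sigma\|^2/2}\ge e^{-D_0},\qquad D_0\triangleq V\log N+V^2R^2/2 .
\end{equation}

Let $\varphi(z)=-\log\E_\nu e^{-\|y_S-z\|^2}$, and let $y,y'$ be independent copies of $y_S$ under $\nu$. By the parallelogram law and (\ref{eq:ball}),
\[
e^{-\varphi(z)-\varphi(z')}\le\E\,e^{-\|y+y'-z-z'\|^2/2}\le e^{D_0}\,\E\,e^{-\|y+y'-z-z'\|^2/2-\|y-y'\|^2/2}=e^{D_0-2\varphi((z+z')/2)} .
\]
On any segment, let $h$ be the largest excess of $\varphi$ over its linear interpolant. Apply the last inequality to the endpoint nearest to a maximizer and to its reflection in that maximizer. This gives $2h\le h+D_0$, so $h\le D_0$.

By Carath\'eodory's theorem, $(0,\E\varphi(y))$ is a convex combination of at most $V+2$ points of the graph of $\varphi$. Hence $\varphi(0)\le\E\varphi(y)+(V+1)D_0$. The range of $y$ is covered by at most $(Nb+2)^V$ disjoint unit cubes. On a cube of probability $p$, we have $\varphi\le V+\log(1/p)$. So $\E\varphi(y)\le V+V\log(Nb+2)$, and
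\begin{equation}\label{eq:Z}
\log(1/Z_S)=\varphi(0)\le A\log2N .
\end{equation}

\textbf{Step 5: Small sets.}
We claim that for every distribution $\rho$ and every $\mathcal B\subseteq\mathcal W$,
\begin{equation}\label{eq:sse}
\rho(\mathcal B)\ge\tfrac12\quad\Longrightarrow\quad\log\frac1{\pi(\mathcal B)}\le K\big(\mathcal I_\pi(\rho)+\log2N\big).
\end{equation}
Put $I=\mathcal I_\pi(\rho)+1$ and $S=\{f:s_f>I\}$. Removing the types outside $S$ one at a time in (\ref{eq:three}) gives $\mathcal I_S(\rho)\le AI$. Applying (\ref{eq:three}) to the set of all types gives
\[
\E_\rho\|y_f\|\le A_0(A_0+1)\quad(f\in S),\qquad\E_\rho\|y_f\|^2\le(A_0+1)I\quad(f\notin S).
\]
By Markov's inequality, there is a set $\mathcal B'\subseteq\mathcal B\cap\mathcal T_S$ with $\rho(\mathcal B')\ge3/8$ on which $\|y\|^2\le AI$. Since $\pi\ge\nu e^{-\|y\|^2}$,
\begin{equation}\label{eq:pinu}
\log\frac1{\pi(\mathcal B)}\le\log\frac1{\nu(\mathcal B')}+AI .
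\end{equation}

Let $Q$ be the law of independent $X\sim Q_X=\rho(\cdot\mid\mathcal B')$ and $Y\sim Q_Y=\pi^S(\cdot\mid\mathcal T_S)$. Put $g=(\rho/\pi^S)(X)$ and $\mathcal O=\{X\in\mathcal B',\,Y\in\mathcal T_S\}\subseteq\{\sigma\in T\}$. Then $dQ/d\Pi=g\one_{\mathcal O}/p$, where $p=\rho(\mathcal B')\pi^S(\mathcal T_S)\ge1/4$. We estimate the following quantity from both sides:
\[
J\triangleq\E_Q\log\big(2^NQ(\sigma\mid\mathcal P)\big).
\]

\textit{Upper bound.}
With $\bar g=\E_\mu[g\mid T]$, we have $Q$-almost surely
\[
2^NQ(\sigma\mid\mathcal P)=\frac g{\bar g}\cdot2^N\mu(\sigma\mid T)\cdot\frac{\E_\mu[g\one_T]}{\E_\mu[g\one_{\mathcal O}]} .
\]
For the first factor, use $g\log(g/\bar g)\le\Psi(g,\bar g)+g$ and $\Psi\ge0$. Theorem \ref{thm:cube} and (\ref{eq:avg}) then give
\[
\E_Q\log(g/\bar g)\le K\mathcal E_{\pi^S}(\sqrt g)+1\le K\mathcal I_S(\rho)+1 .
\]
The second factor is at most $e^{D_0}$ by (\ref{eq:ball}). The third has $Q$-mean at most $\E_\Pi[g]/p\le4$. By Jensen's inequality, $J\le K(I+\log2N)$.

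\textit{Lower bound.}
Let $p_i$ be the law of $X_i$ given $X_{<i}$ under $Q$, and let $q_i$ be that of $Y_i$ given $Y_{<i}$. Write $\mathrm h$ for Shannon entropy. The pair $(\sigma_{<i},\mathcal P)$ determines $(X_{<i},Y_{<i},\mathcal P_i)$. By the chain rule and data processing,
\begin{align*}
J&\ge\sum_i\big(\log2-\mathrm h(\sigma_i\mid X_{<i},Y_{<i},\mathcal P_i)\big)\\
&=\sum_i\E_Q\,\KL\Big(p_i\otimes q_i\,\Big\|\,\frac{p_i\otimes q_i+q_i\otimes p_i}2\Big)\ge\sum_i\E_Q\,\KL\Big(p_i\,\Big\|\,\frac{p_i+q_i}2\Big).
\end{align*}
Let $\mathsf d(p,q)^2=\sum(\sqrt p-\sqrt q)^2$, which is at most $\KL(p\|q)$. Pointwise, $|\sqrt p-\sqrt{(p+q)/2}|\ge|\sqrt p-\sqrt q|/4$. So $\sum_i\E_Q\,\mathsf d(p_i,q_i)^2\le16J$.

The bound $\Psi(s,1)\le C(1+\log_+s)(\sqrt s-1)^2$ and (\ref{eq:theta}) give
\[
\KL(p_i\|\nu_i)\le A\,\mathsf d(p_i,\nu_i)^2\le2A\big(\mathsf d(p_i,q_i)^2+\KL(q_i\|\nu_i)\big).
\]
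Taking expectations and summing over $i$,
\[
\log\frac1{\nu(\mathcal B')}\le\KL(Q_X\|\nu)\le A\big(J+\KL(Q_Y\|\nu)\big)\le A\big(J+\log(2/Z_S)\big).
\]
Now (\ref{eq:sse}) follows from (\ref{eq:Z}), (\ref{eq:pinu}) and the upper bound on $J$.

\textbf{Step 6: Proof of (\ref{eq:ent}).}
By continuity we may assume $\rho>0$. Put $\zeta=\log(\rho/\pi)$ and let $X\sim\rho$. Let $\omega$ be $\zeta(X)$ plus independent noise of density $e^{-|t|}/2$, and let $\rho^\omega$ be the law of $X$ given $\omega$. Then
\[
\E\,\mathcal I_\pi(\rho^\omega)=\mathcal I_\pi(\rho)+\sum_i\mathrm I(\omega;X_i\mid X_{-i}),
\]
where $\mathrm I$ is conditional mutual information.

Put $\zeta_i=\log(\rho_i/\pi_i)$. Then $\zeta-\zeta_i$ depends only on $X_{-i}$, and $\E_\rho e^{-\zeta_i}=1$. The $i$-th mutual information is at most the mean divergence of the noise law centered at $\zeta$ from the one centered at $\zeta-\zeta_i$. This equals
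\[
\E_\rho\big[e^{-|\zeta_i|}-1+|\zeta_i|\big]\le\E_\rho\big[e^{-\zeta_i}-1+\zeta_i\big]=\E_\rho\,\KL(\rho_i\|\pi_i).
\]
Hence $\E\,\mathcal I_\pi(\rho^\omega)\le2\mathcal I_\pi(\rho)$.

Let $m(\omega)$ be a median of $\zeta$ under $\rho^\omega$. The set $\{\zeta\ge m(\omega)\}$ has $\rho^\omega$-measure at least $1/2$ and $\pi$-measure at most $e^{-m(\omega)}$. So (\ref{eq:sse}) gives $m(\omega)\le K(\mathcal I_\pi(\rho^\omega)+\log2N)$. A median minimizes the mean absolute deviation, so $\E|\zeta(X)-m(\omega)|\le\E|\zeta(X)-\omega|=1$. Therefore $\KL(\rho\|\pi)=\E\zeta(X)\le1+\E m(\omega)$, which proves (\ref{eq:ent}). \hfill\IEEEQED

\subsection{Proof of Theorem \ref{thm:mix}}
Let $P_i$ be the kernel that resamples user $i$ from $\pi_i$. MA-SCCA has the kernel $P_{\mathrm{MA}}=\frac1N\sum_iP_i$. Under MH-SCCA, the chosen user ends at any given $w_i'$ with probability at least $\pi_i(w_i')/|\mathcal W_i|$. So the kernel of either scheme can be written as
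\[
P=2^{-V}P_{\mathrm{MA}}+(1-2^{-V})P',
\]
where $P'$ is a Markov kernel that preserves $\pi$.

Let $K\ge2$ be the constant of Theorem \ref{thm:fi}. Put $\Delta=K\log2N\ge1$, and call $t_0=\lceil2^{V+1}KN\rceil$ iterations a \textit{round}. We have $\KL(\rho P_i\|\pi)=\KL(\rho\|\pi)-\E_\rho\KL(\rho_i\|\pi_i)$. By convexity and (\ref{eq:ent}),
\[
\KL(\rho P\|\pi)\le\KL(\rho\|\pi)-\frac{\KL(\rho\|\pi)-\Delta}{2^VKN}.
\]
It follows that
\begin{equation}\label{eq:round}
\KL(\rho P^{t_0}\|\pi)\le\Delta+\tfrac17\KL(\rho\|\pi).
\end{equation}
The operator $P_{\mathrm{MA}}$ is an average of orthogonal projections, so it is positive semidefinite. By (\ref{eq:var}), a round therefore contracts mean-zero functions in $L^2(\pi)$ by the factor $e^{-2}$.

Every initial law has divergence at most $\beta D+\log|\mathcal W|\le\Gamma^CN^2$ from $\pi$. By (\ref{eq:round}), after $C\log(\Gamma N)$ rounds the law $\rho$ satisfies $\KL(\rho\|\pi)\le2\Delta$.

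For any such $\rho$, we have $\E_\rho\log_+(\rho/\pi)\le2\Delta+1\le3\Delta$. So the set $\{\rho\le e^{6\Delta}\pi\}$ has $\rho$-measure at least $1/2$. Let $\rho'$ be $\rho$ conditioned on this set, and write $\rho=\frac12\rho'+\frac12\rho''$. Then
\[
\rho'\le2e^{6\Delta}\pi,\qquad\KL(\rho''\|\pi)\le2\big(\KL(\rho\|\pi)+\log2\big)\le6\Delta .
\]
The first bound is preserved by $P$. By (\ref{eq:round}), one round brings the divergence of $\rho''$ back to at most $2\Delta$, and it can be split again.

After $k$ such rounds, the law is a mixture that gives weight $1-2^{-k}$ to a distribution bounded by $2e^{6\Delta}\pi$. After $k'$ further rounds, the $L^2$ contraction shows that the total variation distance to $\pi$ is at most $2^{-k}+e^{6\Delta-2k'}$. Hence $C(\log(\Gamma N)+\Delta+\log(1/\varepsilon))$ rounds suffice in total. Multiplying by $t_0$ proves the theorem. \hfill\IEEEQED

\subsection{Proof of Theorem \ref{thm:low}}
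\textbf{Part 1.}
Encode the two strategies by $\sigma_i=\pm1$. Choose $c_i\in\{0,\pm1\}$ with $\sum_ic_i=0$ and at most one zero. Put $Z=\sum_ic_i\sigma_i$, and start from a state with $Z_0\ge N-1$. By exchangeability, $\E_\pi Z^2\le2N$.

In any state, the chosen user switches with a probability $p_+$ or $p_-$ that depends on the user only through its sign. Since $\sum_ic_i=0$, the conditional mean of $Z_{t+1}$ is $(1-k_t/N)Z_t$, where $k_t=p_++p_-\in[0,2]$. So $Z_t/\varpi_t$ is a martingale, where $\varpi_t=\prod_{s<t}(1-k_s/N)$.

For $t\le\lceil\frac15N\log N\rceil$ we have $\varpi_t\ge(1-2/N)^t=\Omega(N^{-2/5})$. Since $|Z_{t+1}-Z_t|\le2$, the martingale has variance $O(N^{9/5}\log N)=o(N^2)$. At time $\lceil\frac15N\log N\rceil$, we therefore have $Z_t=\Omega(N^{3/5})$ with probability $1-o(1)$. Under $\pi$ this event has probability $o(1)$, which proves part 1.

\textbf{Part 2.}
Write $M=2m$. By \cite[Theorem 1.1]{mss}, there is an $n$-regular bipartite multigraph with $m$ vertices on each side whose adjacency eigenvalues, apart from one copy each of $n$ and $-n$, are at most $2\sqrt{n-1}$ in absolute value. Label its vertices $(p,a)$, with side $p\in\{1,2\}$ and $a\in\{1,\dots,m\}$. Let $(h_{kj})$ be an $n\times n$ Hadamard matrix whose first column is all ones. At each vertex, assign distinct rows to the $n$ incident edges. The instance is as follows.

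\begin{itemize}
\item[$\diamond$] \textit{Servers and types.} The servers are the pairs $(a,\pm1)$. The types are the triples $(p,j,c)$ with $p\in\{1,2\}$, $2\le j\le n$ and $c=\pm1$, together with one extra type. Every server hosts one instance of every type.
\item[$\diamond$] \textit{Users.} Each of the $N_0=mn$ edges is a \textit{core} user with its own routers. Suppose edge $e$ joins $(1,a_1)$ and $(2,a_2)$, where it has rows $k_1$ and $k_2$. For $p=1$ and then $p=2$, and for $j=2,\dots,n$, its chain visits $(p,j,h_{k_pj})$ followed by $(p,j,-h_{k_pj})$. The other $N-N_0$ users request only the extra type.
\item[$\diamond$] \textit{Latencies.} Put $L=\gamma\lambda mn^2/\alpha$, so that $\beta\alpha^2L^2\le\kappa(FV)^2$. A \textit{short} hop has latency $L/2$, and all other hops have latency $L$. A hop between VMs on $(a,s)$ and $(a',-s)$ is short if $a=a'$ or if their types lie on different sides. The ingress router of $e$ has short hops to the VMs on $(a_1,\pm1)$, and its egress router to those on $(a_2,\pm1)$.
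\end{itemize}

Under $\pi$ the core users are independent of the others, so we consider only their part of $\Phi$. User $e$ has exactly two strategies that use only short hops. They are indexed by $\sigma_e=\pm1$, and they place type $(p,j,c)$ on server $(a_p,\,c\,h_{k_pj}\sigma_e)$.

Suppose all core users use such strategies. At a given vertex, let $S_j=\sum_eh_{k(e)j}\sigma_e$, summed over the incident edges $e$ with their rows $k(e)$. The two corresponding VMs of type $(p,j,c)$ carry $(n\pm S_j)/2$ users. If $\sigma$ is constant, then $S_j=0$ for $j\ge2$. All loads are then equal, and both terms of $\Phi$ are minimal. In general $\sum_{j\ge2}S_j^2=n^2-S_1^2$. Writing $\mathbf B$ for the vertex--edge incidence matrix, we get
\[
\beta(\Phi-\min\Phi)=\kappa\big(2mn^2-\|\mathbf B\sigma\|^2\big).
\]
The matrix $\mathbf B\mathbf B^\top$ is $nI$ plus the adjacency matrix. So $\sum_e\sigma_e=0$ implies $\|\mathbf B\sigma\|^2\le(n+2\sqrt{n-1})mn$. As $n\ge8$, we then have $\beta(\Phi-\min\Phi)\ge\kappa mn^2/3$. If some core user takes a hop that is not short, then $\beta(\Phi-\min\Phi)\ge\beta\alpha\gamma\lambda L=\kappa mn^2$.

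Let $\mathcal S$ be the set of states in which all core hops are short and $\sum_e\sigma_e>0$. It contains a minimizer, and $\pi(\mathcal S)\le1/2$ by symmetry. Since $N_0$ is even, every move out of $\mathcal S$ is made by a core user and ends in a state of one of the two kinds just described. There are at most $M^{FN_0}$ core profiles. Testing the Dirichlet form on $\one_{\mathcal S}$ and using reversibility, the spectral gap of either scheme satisfies
\[
\mathrm{gap}\le\frac{2N_0}N\,M^{FN_0}e^{-\kappa mn^2/3}.
\]
We have $FV\le32mn^2$ and $N_0\le V/7$. Since $\kappa\ge60\log M$, it follows that $4N_0M^{FN_0}\le M^{2FV/7}\le e^{\kappa FV/192}$. Hence $1/\mathrm{gap}\ge2Ne^{\kappa FV/192}$. The standard bound $\tmix(\varepsilon)\ge(1/\mathrm{gap}-1)\log\frac1{2\varepsilon}$ for reversible chains \cite{lp} completes the proof. \hfill\IEEEQED

\end{document}
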